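# ONE MATRIX, TWO RECURSIONS: A SHORT PROOF OF SCORE HISTORY CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score repulsion samplers tilt their target by a running average of past scores. The main theorem on spectrally calibrated score repulsion Monte Carlo bounds this average in mean square over finite horizons. We give a simpler proof. Because the tilt is a scalar multiple of the average, the nonlinear drift is exactly a symmetric matrix times the average, and this matrix is known before each transition. The error then separates into two linear recursions. Pythagoras' theorem bounds the first and the triangle inequality bounds the second. The argument needs no Lipschitz estimate for the drift and no domain condition on a corrected iterate. It recovers every assertion of the theorem under weaker hypotheses. The underlying bound is an equality for exact Gaussian draws, and it covers spectral warmup from the first step.

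## 1 INTRODUCTION

A sampler that adapts to its own history needs a guarantee that this history settles. In score repulsion, the history obeys a nonlinear recursion whose noise comes from a changing Markov kernel. Anonymous (2026, Theorem 1) bound its second moment over finite horizons. We ask how much nonlinear analysis this bound requires.

Hu et al. (2026) introduce score repulsion and prove almost sure convergence and a central limit theorem. The standard treatment of Markov noise uses a Poisson equation (Métivier & Priouret, 1984). This tool gives finite horizon bounds for strongly convex losses with controlled kernels (Li & Wai, 2021) and for general Lyapunov functions with a fixed kernel (Haque & Maguluri, 2025). For martingale noise, Chandak (2026) gives an elementary analysis based on averaging the noise. To our knowledge, the only earlier proof of the score history theorem is that of Anonymous (2026). It evaluates the drift at a corrected iterate, expands a squared norm, and absorbs a cross term by Young's inequality.

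Linear recursions admit a more direct argument. Chen et al. (2020, Section 2.2) separate the response to martingale noise from the response to the rest of the Poisson decomposition. Their splitting uses a constant drift matrix, a fixed kernel, and steps $1/n$. It is the closest precedent for our proof.

We observe that the same splitting holds exactly for score repulsion, including the radial cap. Averaging the score covariance along a segment supplies the matrix. Such averaged Hessians are classical in optimization (Polyak, 1987), as are adapted random drift matrices in stochastic approximation (Fabian, 1968). We claim neither device as new. Their combination gives three results:

1. A short proof of an explicit history bound, which is attained in a Gaussian example.
2. The full theorem of Anonymous (2026) as a consequence, with one induction covering both polynomial step regimes.
3. A bound for spectral warmup in which no initial steps are absorbed into a constant.

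## 2 Score repulsion with a radial tilt

### 2.1 Target, history, and steps

Let $\pi$ have score $s=\nabla\log\pi$, with values in $\mathbb R^d$ and $\pi(s)=0$. Define

$$\pi_u(\mathrm dx)\propto e^{-u^{\mathsf T}s(x)}\pi(\mathrm dx),\qquad S(u)=\pi_u(s),\qquad C(u)=\mathrm{Cov}_{\pi_u}(s).$$

Given kernels $P_u$ with invariant laws $\pi_u$, the sampler is

$$X_{n+1}\sim P_{u_n}(X_n,\cdot),\qquad \theta_{n+1}=\theta_n+a_n\{s(X_{n+1})-\theta_n\},\qquad u_n=\alpha_n\theta_n. \tag{1}$$

The output of any calibration run is treated as fixed. We write $\mathcal F_n$ for the information available at time $n$, set $\|Z\|_{L^2}^2=\mathbb E\|Z\|^2$, and take $\theta_0\in L^2$.

**Assumption 1 (Covariance).** All tilts $u_n$ lie in a convex set $\mathcal U$ containing zero. On $\mathcal U$, the normalizer of $\pi_u$ is finite and can be differentiated twice under the integral, and $\kappa_sI\preceq C(u)\preceq KI$ with $0<\kappa_s\le K<\infty$.

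**Assumption 2 (Strength and steps).** The strength $\alpha_n$ is $\mathcal F_n$ measurable. It has deterministic bounds $0\le\underline\alpha_n\le\alpha_n\le\ell_n$ with $\sup_n\ell_n<\infty$. Put $m_n=1+\kappa_s\underline\alpha_n$ and $L_n=1+K\ell_n$. The steps $a_n>0$ are deterministic, and for a finite constant $c_a$,

$$a_n(m_n+L_n)\le2,\qquad |a_{n+1}-a_n|\le c_aa_n^2. \tag{2}$$

Since $1\le m_n\le L_n$, condition (2) gives $a_n\le m_na_n\le1$.

### 2.2 Transition correlations

Let $g_u$ solve the Poisson equation $g_u-P_ug_u=s-S(u)$, and put $G_u=P_ug_u$. Along the chain, write

$$G_n=G_{u_n}(X_n),\qquad M_{n+1}=g_{u_n}(X_{n+1})-G_n,\qquad \Delta_{n+1}=G_{n+1}-G_{u_n}(X_{n+1}).$$

**Assumption 3 (Poisson bounds).** The solutions $g_u$ exist, and finite constants $\sigma,G,D$ satisfy

$$\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad \|M_{n+1}\|_{L^2}\le\sigma,\qquad \|G_n\|_{L^2}\le G,\qquad \|\Delta_{n+1}\|_{L^2}\le Da_n.$$

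Set $L_*=\sup_nL_n$ and $C_R=L_*G+c_aG+D$. Appendix B checks that the hypotheses of Anonymous (2026) imply Assumptions 1–3, with the same $m_n$, $\sigma$, $G$, and $C_R$.

## 3 Bounds over finite horizons

The nonlinearity enters the proof only through the following identity.

**Lemma 1 (Exact linear form of the drift).** Under Assumptions 1 and 2, the matrix $H_n=I+\alpha_n\int_0^1C(tu_n)\,\mathrm dt$ is symmetric and $\mathcal F_n$ measurable. It satisfies

$$S(u_n)-\theta_n=-H_n\theta_n,\qquad \|H_n\|\le L_n,\qquad \|I-a_nH_n\|\le q_n:=1-m_na_n. \tag{3}$$

We run the martingale noise alone through these same matrices. Subtracting the result from the history cancels that noise exactly. Each of the two parts then has its own scalar bound.

**Theorem 1 (Two recursions bound the history).** Under Assumptions 1–3, define $v_0=\mathbb E\|\theta_0+a_0G_0\|^2$, $w_0=0$, and

$$v_{n+1}=q_n^2v_n+\sigma^2a_n^2,\qquad w_{n+1}=q_nw_n+C_Ra_n^2. \tag{4}$$

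Then, for every $n\ge0$,

$$\|\theta_n\|_{L^2}\le\sqrt{v_n}+w_n+Ga_n. \tag{5}$$

Estimating the deterministic sequences (4) gives the theorem of Anonymous (2026).

**Theorem 2 (Score history contraction).** Let Assumptions 1–3 hold.

**(a)** With $E_{k,n}=\exp\{-\frac32\sum_{j=k}^{n-1}m_ja_j\}$,

$$\mathbb E\|\theta_n\|^2\le 3v_0E_{0,n}+3\sigma^2\sum_{k=0}^{n-1}a_k^2E_{k+1,n}+6C_R^2\sum_{k=0}^{n-1}a_k^3E_{k+1,n}+3G^2a_n^2. \tag{6}$$

For the other parts, fix $\underline\alpha_n=\ell_n=\alpha$ and put $m=1+\alpha\kappa_s$. Take $a_n=\gamma/(n+n_0+1)^\rho$ with $\gamma>0$ and $n_0\ge0$.

**(b)** If $0<\rho<1$, then with $c_\star=\gamma/(1-\rho)$ and a constant $C_\star$ independent of $n$,

$$\mathbb E\|\theta_n\|^2\le C_\star e^{-c_\star m\{(n+n_0)^{1-\rho}-n_0^{1-\rho}\}}+\frac{6\sigma^2a_n}{m}+\frac{27C_R^2a_n^2}{m^2}. \tag{7}$$

**(c)** If $\rho=1$ and $1<b<2\gamma m$, then

$$\|\theta_n\|_{L^2}\le\frac{\gamma\sigma}{\sqrt{(b-1)n}}+\mathcal O\big(n^{-\min\{b/2,\,1\}}\big). \tag{8}$$

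Part (a) is Equation (11) of Anonymous (2026). Part (b) implies their Equation (12), because $m\ge1$. When $\frac32\gamma m>1$, squaring (8) with $b=\frac32\gamma m$ gives their leading term $\gamma^2\sigma^2/\{(\frac32\gamma m-1)n\}$, with error $o(1/n)$. For $\gamma=1$, this term is at most $2\sigma^2/(mn)$, which is their last assertion. Appendix A proves Lemma 1 and both theorems.

### 3.1 Gaussian equality and spectral warmup

Bound (5) is an equality at every $n$ for a scalar Gaussian target with fixed strength and exact tilted draws (Appendix C). For general targets with $\rho=1$ and $2\gamma m>1$, letting $b\uparrow2\gamma m$ in (8) gives

$$\limsup_{n\to\infty}\,n\,\mathbb E\|\theta_n\|^2\le\frac{\gamma^2\sigma^2}{2\gamma m-1}.$$

Thus the factor $\frac32$ in the earlier leading term can be replaced by $2$.

The weaker step condition also admits the warmup schedule of Anonymous (2026). Let $\Pi$ be projection onto a closed ball centered at zero. For positive $c,\widehat\Lambda,\bar\alpha$, that schedule is

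$$\theta_0=0,\qquad a_n=\frac1{n+1},\qquad \alpha_n^{\mathrm{SW}}=\frac{n+1}{c\widehat\Lambda+(n+1)/\bar\alpha},\qquad u_n=\Pi(\alpha_n^{\mathrm{SW}}\theta_n). \tag{9}$$

**Proposition 1 (Warmup from the first step).** Use (9) with $c\widehat\Lambda\ge K$, and let Assumptions 1 and 3 hold. For every $n\ge1$,

$$\|\theta_n\|_{L^2}\le\frac{\sigma}{\sqrt n}+\frac{\{D+(2+K\bar\alpha)G\}(1+\log n)+G}{n}. \tag{10}$$

Anonymous (2026, Section 3.1) derive this spectral threshold for exact Gaussian draws. Proposition 1 extends it to nonlinear drifts and correlated transitions.

## 4 Comparison with earlier arguments

Our proof shares the covariance derivative, the Poisson identity, the correction $a_nG_n$, and the constant $C_R$ with the original. Table 1 lists what changes.

*Table 1: The exact linear form removes the Lipschitz estimates and the cross term in the recursion.*

| Step | Anonymous (2026) | This proof |
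|---|---|---|
| Drift | Inner product bound, and Lipschitz bound for the drift composed with the schedule | One matrix identity |
| Evaluation points | History and corrected iterate, both assumed to stay in a convex domain | History only |
| Noise and remainder | One squared recursion, closed by a tuned Young inequality | Separate recursions with no free parameter |
| Small steps | $a_n\le1$, $m_na_n\le\frac23$, $a_nL_n^2\le\frac{m_n}4$ | $a_n(m_n+L_n)\le2$ |
| Rates | Convolution sums split at $n/2$, and another recurrence for $\rho=1$ | One induction |

The exponent $\frac32$ and the cubic sum play no part in our probabilistic argument. They appear only when the Cauchy–Schwarz inequality converts (5) to the weaker form (6).

The choice of matrix matters. Linearizing at the equilibrium, as in Li et al. (2023), leaves a Taylor remainder that needs its own estimate. Averaging the noise with scalar weights, as in Chandak (2026), feeds the averaged noise back into the second recursion through a Lipschitz bound. Using $H_n$ in both recursions produces neither term.

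## 5 Conclusion

Along each trajectory, a radial score tilt makes the history a linear recursion with symmetric matrices known before each transition. Orthogonality and the triangle inequality then give the full contraction theorem. As in the original statement, the covariance and Poisson bounds are hypotheses. Verifying them for a particular sampler is a separate problem.

## Reproducibility statement

The appendices contain all proofs. Theorems 1 and 2 use no result from the cited papers, and no claim rests on numerical computation.

## Artificial intelligence use statement

An AI system developed the argument and wrote the text.

## References

Anonymous. Making gradient history count: Spectrally calibrated Monte Carlo. Manuscript under review for ICLR 2027, 2026.

Siddharth Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. *arXiv preprint arXiv:2607.17595*, 2026.

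Shuhang Chen, Adithya M. Devraj, Ana Bušić, and Sean Meyn. Explicit mean-square error bounds for Monte-Carlo and linear stochastic approximation. *arXiv preprint arXiv:2002.02584*, 2020.

Kai Lai Chung. On a stochastic approximation method. *The Annals of Mathematical Statistics*, 25:463–483, 1954.

Václav Fabian. On asymptotic normality in stochastic approximation. *The Annals of Mathematical Statistics*, 39:1327–1332, 1968.

Shaan Ul Haque and Siva Theja Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. In *International Conference on Artificial Intelligence and Statistics*, PMLR 258, pp. 3718–3726, 2025.

Jie Hu, Lingyun Chen, Geeho Kim, Jinyoung Choi, Bohyung Han, and Do Young Eun. Score-repellent Monte Carlo: Toward efficient non-Markovian sampler with constant memory in general state spaces. *arXiv preprint arXiv:2604.22948*, 2026.

Qiang Li and Hoi-To Wai. State dependent performative prediction with stochastic approximation. *arXiv preprint arXiv:2110.00800*, 2021.

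Xiang Li, Jiadong Liang, and Zhihua Zhang. Online statistical inference for nonlinear stochastic approximation with Markovian data. *arXiv preprint arXiv:2302.07690*, 2023.

Michel Métivier and Pierre Priouret. Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. *IEEE Transactions on Information Theory*, 30(2):140–151, 1984.

Boris T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

## A Proof of the history bounds

### A.1 Proof of Lemma 1

The quotient rule applied to $S(u)=\pi(se^{-u^{\mathsf T}s})/\pi(e^{-u^{\mathsf T}s})$ gives the Jacobian $-\pi_u(ss^{\mathsf T})+S(u)S(u)^{\mathsf T}=-C(u)$. Integrating from $S(0)=0$ along the segment to $u_n=\alpha_n\theta_n$ proves the identity in (3).

The matrix $H_n$ is symmetric and is a measurable function of $(\alpha_n,\theta_n)$. Its eigenvalues lie in $[m_n,L_n]$. Those of $I-a_nH_n$ therefore lie in $[1-a_nL_n,\,q_n]$, which is contained in $[-q_n,q_n]$ by (2). ∎

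### A.2 Proof of Theorem 1

The Poisson equation at $X_{n+1}$ reads $s(X_{n+1})-S(u_n)=M_{n+1}+G_n-G_{n+1}+\Delta_{n+1}$. By Lemma 1, the update (1) becomes

$$\theta_{n+1}=(I-a_nH_n)\theta_n+a_n(M_{n+1}+G_n-G_{n+1}+\Delta_{n+1}). \tag{11}$$

Define $y_0=\theta_0+a_0G_0$ and

$$y_{n+1}=(I-a_nH_n)y_n+a_nM_{n+1}. \tag{12}$$

Put $r_n=\theta_n+a_nG_n-y_n$, so that $r_0=0$. Subtracting (12) from (11) gives

$$r_{n+1}=(I-a_nH_n)r_n+a_n^2H_nG_n+(a_{n+1}-a_n)G_{n+1}+a_n\Delta_{n+1}. \tag{13}$$

In (12), the first term is $\mathcal F_n$ measurable and square integrable by induction, so it is orthogonal to the second. In (13), the last three terms have $L^2$ norms at most $L_*Ga_n^2$, $c_aGa_n^2$, and $Da_n^2$. Hence

$$\|y_{n+1}\|_{L^2}^2\le q_n^2\|y_n\|_{L^2}^2+\sigma^2a_n^2,\qquad \|r_{n+1}\|_{L^2}\le q_n\|r_n\|_{L^2}+C_Ra_n^2.$$

Comparison with (4) gives $\|y_n\|_{L^2}^2\le v_n$ and $\|r_n\|_{L^2}\le w_n$. Since $\theta_n=y_n+r_n-a_nG_n$, the triangle inequality proves (5). ∎

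### A.3 General steps: Theorem 2(a)

Fix $n$ and write $\Phi_k=\prod_{j=k}^{n-1}q_j\in[0,1]$, with $\Phi_n=1$. Solving (4) gives

$$v_n=v_0\Phi_0^2+\sigma^2\sum_{k<n}a_k^2\Phi_{k+1}^2,\qquad w_n=C_R\sum_{k<n}a_k^2\Phi_{k+1}.$$

We have $a_k\le1-q_k\le2(1-q_k^{1/2})$. Thus $a_k\Phi_{k+1}^{1/2}\le2(\Phi_{k+1}^{1/2}-\Phi_k^{1/2})$, and these terms sum to at most $2$. By Cauchy–Schwarz,

$$w_n^2\le C_R^2\Big(\sum_{k<n}a_k\Phi_{k+1}^{1/2}\Big)\Big(\sum_{k<n}a_k^3\Phi_{k+1}^{3/2}\Big)\le2C_R^2\sum_{k<n}a_k^3\Phi_{k+1}^{3/2}.$$

Squaring (5) gives $\mathbb E\|\theta_n\|^2\le3(v_n+w_n^2+G^2a_n^2)$. Now (6) follows from $\Phi_k^2\le\Phi_k^{3/2}\le E_{k,n}$. ∎

### A.4 Polynomial steps: Theorem 2(b) and (c)

Both rates follow from one comparison, a variant of the classical lemma of Chung (1954).

**Lemma 2 (Scalar comparison).** Let $p,\delta>0$, $\lambda>p\delta$, and $B\ge0$. Suppose that, for all $n\ge N$,

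$$x_n\ge0,\qquad \lambda a_n\le1,\qquad a_{n+1}^{-1}-a_n^{-1}\le\delta,\qquad x_{n+1}\le(1-\lambda a_n)x_n+Ba_n^{1+p}.$$

Then, for $n\ge N$,

$$x_n\le x_N\exp\Big\{-\lambda\sum_{j=N}^{n-1}a_j\Big\}+Ja_n^p,\qquad J=\frac{B}{\lambda-p\delta}.$$

*Proof.* Convexity gives $a_{n+1}^p\ge a_n^p(1+\delta a_n)^{-p}\ge a_n^p(1-p\delta a_n)$. Therefore $x_{n+1}-Ja_{n+1}^p\le(1-\lambda a_n)(x_n-Ja_n^p)$. Iterate, discard $-Ja_N^p$, and use $1-t\le e^{-t}$. ∎

**Part (b).** For $\rho<1$, choose $N$ such that $a_{n+1}^{-1}-a_n^{-1}\le m/2$ for $n\ge N$. Since $q_n^2\le q_n$, Lemma 2 applies to both sequences in (4) with $(\lambda,p,\delta)=(m,1,m/2)$. Writing $T_n=\exp\{-m\sum_{j=N}^{n-1}a_j\}\le1$, we obtain

$$v_n\le v_NT_n+\frac{2\sigma^2a_n}m,\qquad w_n+Ga_n\le w_NT_n+\frac{3C_Ra_n}m.$$

The second bound uses $mG\le L_*G\le C_R$. Squaring (5) gives

$$\mathbb E\|\theta_n\|^2\le3(v_N+w_N^2)T_n+\frac{6\sigma^2a_n}m+\frac{27C_R^2a_n^2}{m^2}.$$

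Comparison with an integral shows $\sum_{j=N}^{n-1}a_j\ge c_\star\{(n+n_0)^{1-\rho}-(N+n_0+1)^{1-\rho}\}$. This proves (7) for $n\ge N$, and enlarging $C_\star$ covers $n<N$.

**Part (c).** For $\rho=1$, take $\delta=1/\gamma$. Since $b/\gamma<2m$, we have $0\le q_n^2\le1-(b/\gamma)a_n$ for large $n$. Lemma 2 with $(\lambda,p)=(b/\gamma,1)$ gives

$$v_n\le\frac{\gamma^2\sigma^2}{(b-1)n}+\mathcal O(n^{-b}).$$

For $w_n$, take $\lambda=m$ and $p=\min\{b/2,1\}<\gamma m$. Since $a_n^2\le a_n^{1+p}$, the lemma gives $w_n=\mathcal O(n^{-\gamma m}+n^{-p})=\mathcal O(n^{-p})$. Substitution in (5) proves (8). ∎

## B The original hypotheses

Anonymous (2026, Appendix A.1) assume $\theta_0\in L^2$ and our Assumption 1. Their other hypotheses imply Assumptions 2 and 3 as follows.

**Strength.** They take $u_n=c_n(\theta_n)\theta_n$. The map $\theta\mapsto c_n(\theta)\theta$ has Lipschitz constant $\ell_n$, with $\sup_n\ell_n<\infty$, on a convex set $\Theta$ containing zero, the histories, and the corrected iterates. They also have $c_n\ge\underline\alpha_n\ge0$ on $\Theta$. If $\Theta=\{0\}$, there is nothing to prove. Otherwise, the Lipschitz bound between $\theta$ and zero gives $\underline\alpha_n\le c_n(\theta)\le\ell_n$ for every nonzero $\theta\in\Theta$. Set $\alpha_n=c_n(\theta_n)$ when $\theta_n\ne0$, and $\alpha_n=\underline\alpha_n$ otherwise.

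**Steps.** They assume $|a_{n+1}-a_n|\le c_aa_n^2$ and $a_nL_n^2\le m_n/4$. Since $m_n\le L_n$, the latter gives $a_nL_n\le\frac14$, which implies the first condition in (2).

**Noise.** They assume our conditions on $M_{n+1}$ and $G_n$, with the variance bound holding conditionally. They also assume $\|\Delta_{n+1}\|_{L^2}\le L_G\|u_{n+1}-u_n\|_{L^2}$ and $\|u_{n+1}-u_n\|_{L^2}\le B_ua_n$. Thus $D=L_GB_u$ is admissible, and $C_R$ equals the constant in their Equation (32).

One may also require small steps only from some index $N$ onward. Identity (11) holds without smallness and gives $\theta_n\in L^2$ for all $n$. Starting the proof at $N$ changes only the first coefficient in (6), the constant $C_\star$, and the implied constant in (8).

## C Gaussian equality and warmup

**Equality in (5).** Let $\pi=\mathcal N(0,1/K)$, so that $s(x)=-Kx$ and $\pi_u=\mathcal N(u,1/K)$. Fix $\alpha$ and take $P_u(x,\cdot)=\pi_u$. Then $g_u=s-S(u)$ and $G_u=0$. We may take $\kappa_s=\sigma^2=K$ and $G=D=C_R=0$. Here $H_n=1+\alpha K=m$, $\theta_n=y_n$, and $\mathbb EM_{n+1}^2=\sigma^2$. Orthogonality in (12) gives $\mathbb E\theta_n^2=v_n$ for every $n$.

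**Proof of Proposition 1.** The projection in (9) multiplies its argument by a number in $[0,1]$. We can therefore take $\underline\alpha_n=0$ and $\ell_n=\alpha_n^{\mathrm{SW}}$ for $n\ge1$. Since $\theta_0=0$, we can take $\underline\alpha_0=\alpha_0=\ell_0=0$, which gives $a_0(m_0+L_0)=2$. For $n\ge1$, the condition $c\widehat\Lambda\ge K$ gives $K\ell_n\le n+1$, and so

$$a_n(m_n+L_n)=\frac{2+K\ell_n}{n+1}\le\frac2{n+1}+1\le2.$$

Assumption 2 thus holds with $c_a=1$ and $L_*\le1+K\bar\alpha$. In particular, $C_R\le D+(2+K\bar\alpha)G$. Since $q_n=n/(n+1)$, the recursions (4) become

$$(n+1)^2v_{n+1}=n^2v_n+\sigma^2,\qquad (n+1)w_{n+1}=nw_n+\frac{C_R}{n+1}.$$

Summing gives $v_n=\sigma^2/n$ and $w_n\le C_R(1+\log n)/n$ for $n\ge1$. Theorem 1 yields (10). ∎
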